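# A Global Observability Analysis of Steady Wind Estimation with Arbitrary Monotone Sensor Tuning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flying animals and small robots must infer the ambient wind from angular sensors of uncertain calibration. Earlier analysis allows unknown gains and offsets, and uses a dynamic model and time derivatives. Here, a compass and a visual drift sensor may have any continuous, one-to-one, order-preserving tuning curves. The only data are untimed readings from steady straight flight, taken at all headings for a few repeatable but unknown airspeeds. Flight is planar and without sideslip, the wind is constant and nonzero, and no airspeed equals the wind speed. We prove that these data determine the wind direction at every heading, the ratios of airspeed to wind speed, and both tuning curves on the angles visited, if and only if there are at least three airspeeds, or two that both exceed the wind speed. In these cases, within any compact class of calibrations, small sampling gaps and errors of size $\delta$ cause an error of only $O(\delta)$. Three airspeeds above the wind speed can also be identified, relative to the wind, from exact readings in an arbitrarily narrow sector around upwind.

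## I. Introduction

An insect can face upwind by turning until its apparent airflow and its visual motion line up [2]. Knowing the wind direction at *other* headings, as an open-loop turn requires, is harder. Van Breugel [1] showed by a rank test that this is locally possible with angular sensors of unknown gain and offset, provided that their signals are differentiated during active maneuvers. Later work developed estimators and identified informative maneuvers [3], [4].

A neural encoding of angle, however, need not be described by two numbers. The map from visual scenes to the fly's compass, for example, is reshaped by experience [5]. In [1] it is suggested informally that state-dependent calibrations could be handled one operating point at a time. But an unknown tuning curve has infinitely many degrees of freedom, so a finite rank test does not settle the matter. We therefore ask: **if the tuning curves are arbitrary, and the flyer has neither a clock nor a model of its drag and muscles, at how many airspeeds must it fly to calibrate itself against the wind?**

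Each airspeed yields one curve relating the two sensor readings. There are two unknown functions, so one might expect two curves to reveal almost nothing. Related problems are also discouraging. Recovering scales from families of curves is classical in measurement theory [6], and a camera response recovered from unknown exposures keeps an exponent ambiguity however many images are used [7]. Uniqueness theorems for alignment charts, surveyed in [8], concern a continuum of curves.

This paper gives the exact answer for flight without sideslip: three airspeeds always suffice, one never does, and two suffice precisely when both exceed the wind speed. We then treat narrow zigzags, a class of flights with sideslip, and finite noisy records. The mechanism is that changes of airspeed act on the drift angle by maps that do not commute. The principle that noncommutativity forces a continuous change of coordinates to be regular comes from the theory of foliations, in particular Nakai [9], and we prove the case we need. The contributions here are the identification of this structure in the wind triangle, the sharp classification, and the error bound. As in [1], we call the agent a *fly*.

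## II. System Model

Let $\phi$ be the fly's orientation, and let $w>0$ and $\zeta$ be the constant wind speed and direction. The wind angle in the body frame is $\theta=\zeta-\phi\in\mathbb T=\mathbb R/2\pi\mathbb Z$. The fly faces downwind at $\theta=0$ and upwind at $\theta=\pi$.

In the model of [1], straight flight under constant forward thrust $u_\parallel$ settles to the body-frame air velocity $(k_{m1}u_\parallel/C_\parallel,\,0)$, where $k_{m1}$ and $C_\parallel$ are motor and drag coefficients. We retain only one consequence: *each thrust setting produces the same forward airspeed at every heading.* Writing this airspeed as $\rho w$, the drift angle is

$$\psi_\rho(\theta)=\arg(\rho+\cos\theta,\ \sin\theta). \tag{1}$$

With $v^2=1+2\rho\cos\theta+\rho^2$,

$$\partial_\theta\psi_\rho=\frac{1+\rho\cos\theta}{v^2},\qquad \partial_\rho\psi_\rho=-\frac{\sin\theta}{v^2}. \tag{2}$$

We exclude $\rho=1$, for which the ground speed vanishes upwind. This leaves two classes of setting.

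- *Slow*, $\rho<1$. Here $\psi_\rho$ is a diffeomorphism of $\mathbb T$, and $\psi_\rho(\pi)=\pi$.
- *Fast*, $\rho>1$. Here $\psi_\rho$ has range $[-\arcsin(1/\rho),\arcsin(1/\rho)]$, and $\psi_\rho(\pi)=0$. It increases between its nondegenerate critical points $\pm\theta^*=\pm\arccos(-1/\rho)$ and decreases on the arc through $\pi$.

The fly uses $n$ settings with unknown ratios $0<\rho_1<\dots<\rho_n$, whose order it knows. Write $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$ and $\psi_l=\psi_{\rho_l}$. The range $J$ of $\psi_1$ contains the other ranges. We call $\theta$ *regular* for setting $l$ if $\psi_l'(\theta)\ne0$.

### A. Sensor measurements

The compass and the eye report

$$y_1=f(\theta),\qquad y_2=g(\psi),$$

where $f$ and $g$ are unknown orientation-preserving homeomorphisms of $\mathbb T$. We have reversed the sign of the compass reading and absorbed $\zeta$ into $f$. Thus knowing $f$ means knowing the wind direction from any single compass reading. The airflow angle is constant here and is not needed.

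The *trace* of setting $l$ is the set $\{(f(\theta),g(\psi_l(\theta))):\theta\in\mathbb T\}$. An *explanation* is a triple $(f,g,\boldsymbol\rho)$. Given a second explanation, marked by hats, put $h=\hat f^{-1}\circ f$ and $k=\hat g^{-1}\circ g$. The two have the same traces exactly when

$$k\circ\psi_l=\hat\psi_l\circ h,\qquad l=1,\dots,n. \tag{3}$$

We call $\boldsymbol\rho$ *calibratable* if (3) forces $\hat{\boldsymbol\rho}=\boldsymbol\rho$, $h=\mathrm{id}$, and $k=\mathrm{id}$ on $J$. The second explanation is not assumed to be near the first.

## III. Conjugacy Near a Fixed Point (a review)

All maps in this section are defined near $0$ and fix it. The map $k$ is an increasing homeomorphism, and the others are real analytic.

If $G'(0)=\lambda\in(0,1)$, Koenigs' theorem [10, §8] states that $L=\lim_m\lambda^{-m}G^m$ is analytic, with $L'(0)=1$ and $L\circ G=\lambda L$. We call $L$ the *linearizer* of $G$. For $\lambda>1$ we use the linearizer of $G^{-1}$.

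Suppose that $k\circ G=\hat G\circ k$ and that $k'(0)$ exists and is positive. Then $\hat G'(0)=\lambda$, and the limit formula gives

$$\hat L\circ k=k'(0)\,L. \tag{4}$$

In particular, $k$ is analytic.

Next, let $G_1,G_2$ have multipliers $\lambda_j$ and linearizers $x+\kappa_jx^{p+1}+O(x^{p+2})$. Then $G_j(x)=\lambda_jx+\kappa_j\lambda_j(1-\lambda_j^p)x^{p+1}+O(x^{p+2})$. By composition, their commutator $P=(G_2\circ G_1)^{-1}\circ G_1\circ G_2$ is

$$P(x)=x+(1-\lambda_1^p)(1-\lambda_2^p)(\kappa_2-\kappa_1)\,x^{p+1}+O(x^{p+2}). \tag{5}$$

The following standard argument supplies the derivative needed in (4).

**Lemma 1.** *Let $P(x)=x-\mu x^{p+1}+O(x^{p+2})$ and $\hat P(x)=x-\hat\mu x^{\hat p+1}+O(x^{\hat p+2})$, with $\mu\hat\mu\ne0$ and $p,\hat p\in\{1,2\}$. If $k\circ P=\hat P\circ k$, then $p=\hat p$, $\mu/\hat\mu>0$, and $k'(0)$ exists and equals $(\mu/\hat\mu)^{1/p}$.*

*Proof.* The conjugacy preserves the sign of $P(x)-x$ on each side of $0$. This gives the first two claims.

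Fix one side. Inverting both maps if necessary, assume that orbits $x_m=P^m(x_0)$ on that side tend to $0$. Since $|P(x)|^{-p}=|x|^{-p}+p|\mu|+o(1)$, and likewise for $\hat P$,

$$|x_m|\sim(p|\mu|m)^{-1/p},\qquad |k(x_m)|\sim(p|\hat\mu|m)^{-1/p}.$$

Each small $x$ on this side lies between consecutive $x_m$. Monotonicity of $k$ now gives $k(x)/x\to(\mu/\hat\mu)^{1/p}$. ∎

Thus counting iterates of $P$ measures distance from $0$, whatever the tuning curve.

## IV. Analysis

We begin with exact, complete traces. The later subsections restrict the headings, allow sideslip, and admit errors.

### A. Estimating wind direction from complete traces

**Theorem 1.** *In the model of Sec. II, $\boldsymbol\rho$ is calibratable if and only if $n\ge3$, or $n=2$ and both settings are fast. In every other case, (3) has a solution in which $h$ and $k$ are analytic diffeomorphisms and $h\neq\mathrm{id}$.*

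#### 1) Changes of thrust do not commute

Equation (1) implies $\sin(\theta-\psi)=\rho\sin\psi$. For $c\ne-1$ and small $x$, define

$$\sigma_c(x)=x+\arcsin(c\sin x)=(1+c)\Big(x+\tfrac{c(c-1)}6x^3+O(x^5)\Big).$$

Then $\sigma_\rho$ inverts $\psi_\rho$ near $\theta=0$, and $\sigma_{-\rho}$ inverts $t\mapsto\psi_\rho(\pi+t)-\psi_\rho(\pi)$. Switching from setting $i$ to setting $j$ at a fixed heading therefore changes the drift angle by the odd analytic map

$$G_{ij}^\pm=\sigma_{\pm\rho_j}^{-1}\circ\sigma_{\pm\rho_i}.$$

The plus sign applies near downwind. The minus sign applies near upwind to two settings of the same class, with drift measured from $\psi_i(\pi)$.

Put $A=1\pm\rho_i$ and $B=1\pm\rho_j$, which have the same sign. The multiplier of $G_{ij}^\pm$ is $A/B$. Matching cubic terms in $L\circ G=\lambda L$ shows that its linearizer is $x+\kappa x^3+O(x^5)$, where

$$\kappa=\frac{B^2(A-1)(A-2)-A^2(B-1)(B-2)}{6(B^2-A^2)}=\frac13-\frac1{2(A^{-1}+B^{-1})}. \tag{6}$$

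**Lemma 2.** *Each of the following pairs has commutator $x-\mu x^3+O(x^5)$ with $\mu\ne0$:*

- *(a) $G^+_{12}$ and $G^+_{13}$, if $n\ge3$;*
- *(b) $G^-_{12}$ and $G^-_{13}$, if settings 1, 2 and 3 have the same class;*
- *(c) $G^+_{12}$ and $G^-_{12}$, if settings 1 and 2 are fast.*

*Proof.* By (5) and oddness, it suffices that the two values of $\kappa$ differ. In (a) and (b), the maps share $A$ and differ in $B$. In (c), $A$ and $B$ are positive for the first map and negative for the second, so the values (6) lie on opposite sides of $1/3$. ∎

Case (c) explains the role of the wind speed. A fast fly has zero drift both downwind and upwind, so two settings supply *two* maps on the same part of the eye's range. For $\boldsymbol\rho=(2,3)$, their commutator is $x+\frac{25}{64}x^3+O(x^5)$.

#### 2) Extending a calibration to all headings

**Lemma 3.** *Let settings $i<j$ have the same class. Suppose that $\mathcal A,\mathcal B\subset\mathbb T$ satisfy*

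$$\theta\in\mathcal A\iff\psi_l(\theta)\in\mathcal B$$

*whenever $l\in\{i,j\}$ and $\theta$ is regular for $l$. If $\mathcal B$ contains a punctured neighborhood of $0$, then $\mathcal A\supset\mathbb T\setminus\{0,\pi\}$.*

*Proof.* We treat $(0,\pi)$, where $0<\psi_j<\psi_i$ by (2). The argument on $(-\pi,0)$ is its mirror image. Let $\theta_l^*$ maximize $\psi_l$ on $[0,\pi]$, and let $S(\theta)$ be the least $t>0$ with $\psi_i(t)=\psi_j(\theta)$.

The function $\psi_i$ reaches the value $\psi_j(\theta)$ before $\psi_j$ does. Hence $0<S(\theta)<\min(\theta,\theta_j^*)$, and $S(\theta)$ is regular for both settings. Since $S$ is continuous, the iterates of $\theta$ decrease to $0$ and eventually lie in $\mathcal A$.

If $S(\theta)\in\mathcal A$ and $\theta\ne\theta_j^*$, then $\psi_j(\theta)=\psi_i(S(\theta))\in\mathcal B$, so $\theta\in\mathcal A$. Working backward along the iterates puts every $\theta\ne\theta_j^*$ in $\mathcal A$.

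For slow settings $\theta_j^*=\pi$, and we are done. For fast settings $\theta_j^*\ne\theta_i^*$, so $\psi_i$ takes the value $\psi_i(\theta_j^*)$ at a second regular point of $(0,\pi)$. That point is in $\mathcal A$, and therefore so is $\theta_j^*$. ∎

#### 3) Proof of sufficiency in Theorem 1

Assume (3), and choose two settings $i<j$ of the same class.

*Step 1: upwind and downwind are preserved.* A setting is slow exactly when $\psi_l$ is injective, so the explanations agree on classes. Also, $h$ maps $\{\psi_1=\psi_2\}$ onto $\{\hat\psi_1=\hat\psi_2\}$.

If settings 1 and 2 differ in class, this set is $\{0\}$. Then $h(0)=k(0)=0$, and $h$ also fixes $\pi$, the other zero of $\psi_2$.

Otherwise the set is $\{0,\pi\}$, and $h$ cannot exchange its points. For fast settings, $\psi_1$ increases at $0$ and decreases at $\pi$. For slow settings, $\psi_1^{-1}\circ\psi_2$ attracts at $0$ and repels at $\pi$.

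In all cases $h$ fixes $0$ and $\pi$. Hence $k$ fixes $0$ and each $\psi_l(\pi)$, and it conjugates each map $G^\pm$ to its hatted counterpart.

*Step 2: derivatives exist there.* By Lemma 1 and Lemma 2(a) or (c), $k$ has a positive derivative at $0$. By (3), for $\theta_0\in\{0,\pi\}$, the map $h$ has a positive derivative at $\theta_0$ if and only if $k$ has one at $\psi_l(\theta_0)$. So $h$ has one at $0$, and also at $\pi$ if some setting is fast. If all settings are slow, then $n\ge3$, and Lemmas 1 and 2(b) give the derivative at $\pi$.

*Step 3: the speed ratios agree.* Differentiating (3) at $0$ and $\pi$ gives constants $\alpha_\pm$ such that

$$1+\hat\rho_l=\alpha_+(1+\rho_l)\quad\text{for all }l,\qquad 1-\hat\rho_l=\alpha_-(1-\rho_l)\quad\text{for }l=i,j. \tag{7}$$

Adding gives $2=\alpha_++\alpha_-+(\alpha_+-\alpha_-)\rho_l$ for two distinct values of $\rho_l$. Hence $\alpha_+=\alpha_-=1$ and $\hat{\boldsymbol\rho}=\boldsymbol\rho$.

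*Step 4: the tuning curves agree.* The two explanations now have the same commutators, so $k'(0)=1$ by Lemma 1. Applying (4) to $G_{12}^+$ gives $k=\mathrm{id}$ near $0$. By (3), $h$ preserves each monotone branch of $\psi_l$. The fixed-point sets of $h$ and $k$ therefore satisfy Lemma 3. Thus $h=\mathrm{id}$, and (3) gives $k=\mathrm{id}$ on $J$. ∎

#### 4) Proof of necessity in Theorem 1

Call an analytic function $\mathbb T\to\mathbb R$ a *fold* if it has exactly two critical points, both nondegenerate. Two folds $F,\hat F$ with the same range satisfy $\hat F\circ h=F$ for an orientation-preserving analytic diffeomorphism $h$. To construct $h$, match their increasing branches and their decreasing branches. It is analytic at an extremum because the signed square root of the distance from the extreme value is an analytic coordinate.

*One slow setting.* Keep $\rho_1$, let $h$ be a nontrivial rotation, and set $k=\psi_1\circ h\circ\psi_1^{-1}$.

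*One fast setting.* Choose another fast ratio $\hat\rho_1$ and an orientation-preserving analytic diffeomorphism $k$ taking $J$ onto $\hat J$. Matching the folds $k\circ\psi_1$ and $\hat\psi_1$ gives $h$. It moves $\theta_1^*$ to $\hat\theta_1^*\ne\theta_1^*$.

For two settings with $\rho_1<1$, put $M=\psi_1^{-1}\circ\psi_2$. It is enough to solve $h\circ M=\hat M\circ h$, since $k=\hat\psi_1\circ h\circ\psi_1^{-1}$ then satisfies (3).

*Two slow settings.* Keep $\boldsymbol\rho$ and take $h=M$.

*One slow and one fast setting.* Here $M$ is an odd fold with $M'(0)=\lambda=(1+\rho_1)/(1+\rho_2)$, and $0<M(\theta)<\theta$ on $(0,\theta_2^*]$. It maps $\mathbb T$ into $I=(-\theta_2^*,\theta_2^*)$, and its iterates tend uniformly to $0$. The formula $L=\lambda^{-m}L\circ M^m$ therefore extends its linearizer to an odd fold on $\mathbb T$ with $L'>0$ on $I$.

Choose a different slow and fast pair $\hat{\boldsymbol\rho}$ with the same $\lambda$. Choose $c>0$ so that $cL$ and $\hat L$ have the same range, and match these folds to get $\hat L\circ h=cL$. Then

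$$\hat L\circ h\circ M=c\lambda L=\hat L\circ\hat M\circ h.$$

Both $h\circ M$ and $\hat M\circ h$ take values in $\hat I$, where $\hat L$ is injective, so they coincide. Finally, $h(\theta_2^*)=\hat\theta_2^*\ne\theta_2^*$. ∎

**Table I.** What complete traces determine. The "yes" entries in the middle column follow from Step 1, which needs only $n\ge2$.

| Settings | Upwind and downwind headings | Wind angle at every heading |
|---|---|---|
| two, at least one slow | yes | no, even for analytic sensors |
| two, both fast | yes | yes |
| three or more | yes | yes |

### B. Calibrating from a narrow zigzag

**Theorem 2.** *Suppose there are three fast settings, and (3) holds only on some open arc containing $\pi$. Then $\hat{\boldsymbol\rho}=\boldsymbol\rho$, $h=\mathrm{id}$ near $\pi$, and $k=\mathrm{id}$ near $0$.*

*Proof.* The functions $\hat\psi_l$ agree at $h(\pi)$ and decrease near it. Hence the hatted settings are fast, $h(\pi)=\pi$, and $k(0)=0$. Lemmas 1 and 2(b), followed by (4), show that $k$ is analytic and odd near $0$.

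In the coordinate $u=\cot\psi$, the map $k$ therefore becomes a convergent Laurent series $K(u)=\alpha u+O(1/u)$ with $\alpha>0$. Equation (3) reads

$$K(u_l)=\frac{\hat\rho_l+\cos h(\theta)}{\sin h(\theta)},\qquad u_l=\frac{\rho_l+\cos\theta}{\sin\theta}. \tag{8}$$

Differentiating (3) at $\pi$ gives $1-\hat\rho_l=\alpha_-(1-\rho_l)$ for all three settings. So $\tau=(\rho_2-\rho_1)/(\rho_3-\rho_1)\in(0,1)$ is the same in both explanations, and (8) yields

$$K\big((1-\tau)u_1+\tau u_3\big)=(1-\tau)K(u_1)+\tau K(u_3).$$

As $\theta\uparrow\pi$, the distinct numbers $u_1,u_3$ tend to $+\infty$. Unless $K''\equiv0$, the function $K$ is strictly convex or strictly concave for large $u$, which contradicts this identity. Hence $K(u)=\alpha u$.

Subtracting two of the equations (8) now gives $\sin h(\theta)=s\sin\theta$ for a constant $s>0$. Substituting back gives $\cos h(\theta)=\alpha s\cos\theta+t$, where $t=\alpha s\rho_l-\hat\rho_l$ for each $l$. The sum of the squares is a polynomial in $\cos\theta$ that equals $1$ on an interval. Its coefficients force $\alpha=1$, $t=0$ and $s=1$. ∎

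### C. Calibrating with unknown sideslip

A damaged wing may make the direction of the air velocity depend on thrust. In this subsection only, each setting has an unknown body-frame air velocity $w\,a_l\in\mathbb R^2$ with $|a_l|\ne1$, so that $\psi_l(\theta)=\arg(a_l+(\cos\theta,\sin\theta))$. Rotating all the $a_l$ and the zeros of the sensors by a common angle leaves the traces unchanged. This ambiguity does not affect $\theta-\psi$, the angle between the wind and the course.

**Theorem 3.** *If $|a_1|,|a_2|>1$ and the two traces have exactly two common points, then they determine $a_1$, $a_2$, $f$, and $g$ on the drift angles visited, up to a common rotation.*

*Proof.* The hypotheses can be read from the traces, so they hold for both explanations. At a common point, the wind vector lies on the line through $-a_1$ and $-a_2$, outside the segment between them. This line therefore cuts the circle of wind vectors in a chord, and both points $-a_l$ lie beyond the same end of it.

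For each explanation, rotate, translate and rescale the picture so that the chord has ends $(\pm1,0)$ and $-a_l$ lies at $(-c_l,0)$ with $c_l>1$. Label the settings so that $c_1<c_2$. The circle becomes $X^2+Y^2-2bY=1$, with squared radius $R^2=1+b^2$. Now $k(0)=0$. Also, $h$ respects the two ends of the chord, since the drift increases with $\theta$ at one and decreases at the other.

Near the end $(\varepsilon,0)$, where $\varepsilon=\pm1$, put $A_l=c_l+\varepsilon$. Then

$$u_l=\cot\psi_l=\frac{c_l+X}{Y}=\frac{A_l}{Y}+\varepsilon b-\frac{\varepsilon R^2}{2}Y+O(Y^2).$$

In the coordinate $z=1/u$, the map $G_\varepsilon:z_1\mapsto z_2$ has multiplier $A_1/A_2$. Its linearizer makes $1/(A_lL_\varepsilon(z_l))$ independent of $l$. Comparing the terms of order $1$ and $Y$ gives

$$\frac1{L_\varepsilon}=u-\varepsilon b+\frac{\varepsilon R^2H_\varepsilon}{u}+O(u^{-2}),\qquad H_\varepsilon=\frac1{2(A_1^{-1}+A_2^{-1})}>0. \tag{9}$$

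Equivalently, $L_\varepsilon(z)=z+\varepsilon bz^2+(b^2-\varepsilon R^2H_\varepsilon)z^3+O(z^4)$. By (5), the commutator of $G_+$ and $G_-$ has the form required in Lemma 1, with $p=1$ if $b\ne0$ and $p=2$ if $b=0$. So $k$ has a positive derivative at $0$ and preserves both multipliers. Thus $\hat c_l+\varepsilon=\alpha_\varepsilon(c_l+\varepsilon)$, and $\hat c_l=c_l$ follows as from (7).

By (4), in the coordinate $u$ the map $k$ has the form $K(u)=\alpha u+s+t/u+O(u^{-2})$ with $\alpha>0$. It pulls $1/\hat L_\varepsilon$ back to $\alpha/L_\varepsilon$. Inserting (9) gives

$$s-\varepsilon\hat b=-\alpha\varepsilon b,\qquad t+\varepsilon\hat R^2H_\varepsilon/\alpha=\alpha\varepsilon R^2H_\varepsilon.$$

Subtracting the equations for the two signs gives $\hat b=\alpha b$ and $\hat R^2=\alpha^2R^2$. Since $R^2-b^2=\hat R^2-\hat b^2=1$, we get $\alpha=1$. The two pictures therefore coincide, and $k=\mathrm{id}$ near $0$ by (4).

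On each arc cut off by the chord, $|\psi_2|<|\psi_1|$. Both functions vanish at the ends and have one critical point, and their critical points differ. These are the properties used for fast settings in Lemma 3, so Step 4 completes the proof. ∎

The calibration extends to the airflow sensor, the third sensor of [1].

**Corollary.** *Suppose the fly also records traces and airflow readings for a connected set of air velocities $a$ with $|a|>1$, which contains $a_1$ and takes every direction. Then all three tuning curves are determined on all of $\mathbb T$, up to a common rotation.*

*Proof.* Normalize so that $h=\mathrm{id}$, and let $J_a$ be the drift range of setting $a$. If $k=\mathrm{id}$ on a subinterval of $J_a$, then $a$ and $\hat a$ give the same drift on an arc of headings. This forces $\hat a=a$, because otherwise an arc of the circle would lie on the line through $-a$ and $-\hat a$. Hence $k=\mathrm{id}$ on all of $J_a$.

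Since $J_a$ varies continuously, the set of $a$ with $k=\mathrm{id}$ on $J_a$ is open and closed. It contains $a_1$, so it is the whole family. The ranges $J_a$ cover $\mathbb T$, and both explanations assign the angle $\arg a$ to the airflow reading at $a$. ∎

### D. Estimating wind direction from finitely many noisy readings

We return to the model of Sec. II. A *record* is a finite set of snapshots $(l,y_1,y_2)$. An explanation *fits within $\delta$* if every snapshot satisfies

$$\big|g^{-1}(y_2)-\psi_l(f^{-1}(y_1))\big|\le\delta,$$

with differences taken in $(-\pi,\pi]$. Small errors in the sensed angles, and small fluctuations of wind, airspeed or sideslip, each contribute at most a constant times their size to this residual. The record is *$\delta$-dense* if, for each setting, every arc of length $\delta$ contains one of its headings $f^{-1}(y_1)$.

Tuning curves are given the topology of uniform convergence. For example, one obtains a compact set of explanations by imposing any common modulus of continuity on the curves and their inverses, and confining $\boldsymbol\rho$ to a compact set of admissible values.

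**Theorem 4.** *For each calibratable $\boldsymbol\rho$ there is a constant $C$, depending only on $\boldsymbol\rho$, with the following property. For every compact set $\mathcal K$ of explanations there is $\delta_0>0$ such that, if $0<\delta\le\delta_0$ and two explanations $(f,g,\boldsymbol\rho),(\hat f,\hat g,\hat{\boldsymbol\rho})\in\mathcal K$ both fit within $\delta$ a record that is $\delta$-dense for the first, then*

$$D:=|\hat{\boldsymbol\rho}-\boldsymbol\rho|+\sup_y|\hat f^{-1}(y)-f^{-1}(y)|\le C\delta.$$

The order $\delta$ is optimal: for a noise-free record, shifting $f$ by a small multiple of $\delta$ still fits within $\delta$. For $N$ noise-free snapshots per setting, with independent headings whose density is bounded below, the largest gap is $O(\log N/N)$ with probability tending to one. The same bound then holds for the error of every exact fit in $\mathcal K$.

The proof uses a linearized form of Lemma 1. For maps $G$ depending analytically on a parameter $s$, let a dot denote $\partial_s$ at $s=0$, and consider

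$$V(G(x))=G'(x)V(x)+\dot G(x). \tag{10}$$

By the chain rule, this equation passes to compositions and inverses.

**Lemma 4.** *Let $P_s(x)=x-\mu(s)x^3+O(x^5)$ be an analytic family of odd maps with $\mu=\mu(0)\ne0$. If $V$ is bounded near $0$ and satisfies (10) for $P$, then $V(x)=qx+O(x^2)$ for small $x\ne0$, where $q=-\dot\mu/(2\mu)$.*

*Proof.* Inverting $P$ if necessary, assume $\mu>0$. Put $Z(x)=(V(x)-qx)/x^2$. The choice of $q$ cancels the cubic term of $q(xP'-P)+\dot P$, so

$$Z(P(x))=\big(1-\mu x^2+O(x^4)\big)Z(x)+O(|x|^3).$$

For $|x|\le x_0$ with $x_0$ small, the factor lies in $[0,1-\mu x^2/2]$ and the last term has size at most $\mu x^2/2$. Hence $\max(1,|Z|)$ does not increase along orbits. Every $x$ with $0<|x|\le x_0$ is a forward iterate of a point of $\{P(x_0)\le|x|\le x_0\}$, where $Z$ is bounded. ∎

*Proof of Theorem 4.* We first claim that there is an integer $m$, depending only on $\boldsymbol\rho$, such that $D\le m\delta$ whenever the fitting and density hypotheses hold and $\delta$, $D$ and $\sup_J|k-\mathrm{id}|$ are all at most $1/m$. Otherwise there is a sequence of counterexamples in which these three quantities tend to $0$ and $\delta_m/D_m\to0$.

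*Step 1: linearization.* Pass to a subsequence along which $(\hat{\boldsymbol\rho}_m-\boldsymbol\rho)/D_m\to\boldsymbol r$. Let $U(\theta)\subset[-1,1]$ be the interval between the lower and upper limits of $(h_m(t)-t)/D_m$ as $m\to\infty$ and $t\to\theta$. For $x$ interior to $J$, define $V(x)$ in the same way from $k_m$.

For a snapshot of setting $l$, put $t=f^{-1}(y_1)$ and $x=g^{-1}(y_2)$. Both explanations fit it, so Taylor's theorem gives

$$k(x)-x=\psi_l'(t)\,(h(t)-t)+(\hat\rho_l-\rho_l)\,\partial_\rho\psi_l(t)+O(\delta+D^2).$$

Near a regular $\theta$, the sampled values $t$ have gaps $O(\delta)$, and so do the corresponding values $x$ near $\psi_l(\theta)$. By monotonicity, the value of $h-\mathrm{id}$ or $k-\mathrm{id}$ inside a gap lies between its values at the two ends, up to $O(\delta)=o(D)$. The limits defining $U$ and $V$ can therefore be computed along these snapshots. As an equality of intervals,

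$$V(\psi_l(\theta))=\psi_l'(\theta)\,U(\theta)+r_l\,\partial_\rho\psi_l(\theta)\qquad(\theta\text{ regular for }l). \tag{11}$$

*Step 2: $\boldsymbol r=0$.* Eliminate $U$ between two instances of (11). Since the maps $G^\pm$ are increasing, both endpoints of $V$ are locally bounded solutions of (10) for these maps, along the family $\boldsymbol\rho+s\boldsymbol r$. Lemmas 2 and 4 give $V(x)=qx+O(x^2)$ on a punctured neighborhood of $0$, with the same $q$ for both endpoints.

For $\theta_0\in\{0,\pi\}$ we have $\partial_\rho\psi_l(\theta_0)=0$. By (11), an expansion of this form for $V$ about $\psi_l(\theta_0)$ is then equivalent to one for $U$ about $\theta_0$. As in Step 2 of Theorem 1, such expansions hold at both values of $\theta_0$, using a fast setting if there is one and Lemma 2(b) otherwise.

Choose $i<j$ of the same class. The linear terms of (11) give constants $\beta_\pm$ with

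$$r_l=\beta_+(1+\rho_l)\quad\text{for all }l,\qquad r_l=\beta_-(1-\rho_l)\quad\text{for }l=i,j.$$

Since $\rho_i\ne\rho_j$, both constants vanish. So $\boldsymbol r=0$, and Lemma 4 gives $q=0$.

*Step 3: $U=\{0\}$.* Let $G=G_{12}^+$, with multiplier $\lambda<1$. For small $x\ne0$, (10) now gives $V(G^N(x))=(G^N)'(x)V(x)$. The left side is $O(\lambda^{2N})$, while $(G^N)'(x)\sim\lambda^NL'(x)$. Hence $V(x)=\{0\}$.

Apply Lemma 3 to the sets where $U$ and $V$ equal $\{0\}$. It gives $U=\{0\}$ away from $0$ and $\pi$. At either remaining point, (11) gives $\psi_i'U=\psi_j'U$. The two slopes have different absolute values and $U$ is bounded, so $U=\{0\}$ there too.

By compactness of $\mathbb T$, $\sup|h_m-\mathrm{id}|=o(D_m)$. Together with $\boldsymbol r=0$, this contradicts $D_m=|\hat{\boldsymbol\rho}_m-\boldsymbol\rho|+\sup|h_m-\mathrm{id}|$. The claim follows, and we take $C$ to be the integer it provides.

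*Step 4: smallness holds within $\mathcal K$.* Take any sequence of pairs in $\mathcal K$ satisfying the hypotheses with $\delta\to0$. Every limit pair satisfies (3), because the snapshots become dense and their residuals vanish. By Theorem 1, $D\to0$ and $\sup_J|k-\mathrm{id}|\to0$. The claim therefore applies once $\delta$ is below some $\delta_0$. ∎

## V. Discussion

A single segment of steady straight flight does not reveal the wind [1]. A collection of such segments at a few airspeeds can reveal it, even when the turns between them go unrecorded and the tuning curves are unknown. The fly supplies a repeatable airspeed, and the geometry of the wind triangle supplies the angular scale.

Replacing gains and offsets by functions changes what the fly must do. With the sensors of [1], one fast trace is enough: its period gives the compass gain, and its extrema at $\pm\theta^*$ give $\zeta$ and $\rho$. With general tuning curves, even analytic ones, that trace no longer determines the wind. Adding one slow airspeed does not restore uniqueness, whereas adding a second fast one does.

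Several limits remain. The wind and the tuning curves must stay nearly constant while the record is collected. Theorem 4 is proved by compactness, so it provides neither a numerical value of $C$ nor an efficient fitting algorithm. Theorems 2 and 3 concern exact data, and flights with general sideslip are not classified.

The results also suggest an experiment. An animal that calibrates in this way should revisit the same headings at several airspeeds after its sensors have been distorted. It should need an additional airspeed once the wind exceeds the slower of two that previously sufficed.
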